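# Polynomial Algorithms within a Prescribed Angle of the Affine-Scaling Direction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liao's $c$-model [5] selects the direction nearest to the affine-scaling direction that a potential-reduction proof permits. We ask how near polynomiality itself permits. For every $\theta\in(0,\pi/6]$ we give two algorithms that start at any interior point $x^0$ and keep every step within angle $\theta$ of the affine-scaling direction. The first combines only that direction and the centering direction. It divides the optimality gap by $2^t$ in $O(n(\rho/\theta^2+t/\theta))$ iterations, where $\rho=\ln(2+\|x^*-x^0\|_{x^0})$ and $x^*$ is optimal. The second adds the projected square of the previous step and needs $O(\sqrt n(\rho/\theta^2+t/\theta))$ iterations.

These bounds hold for every self-concordant barrier with parameter $n$. Over this class, for $t=1$ and $\rho$ at least a constant times $\ln(n/\theta)$, we prove two matching lower bounds. The first algorithm is optimal, up to a constant factor, among all two-direction methods that respect the angle, whatever their step sizes. The total step length of both algorithms, $O(\sqrt n\rho/\theta)$, is optimal among all methods that respect the angle.

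For linear programs we prove weaker lower bounds. At small angles, two-direction methods can need $\Omega(n)$ iterations when $\rho=O(\ln n)$. Total length $\sqrt n/\theta$ can be necessary, up to logarithms, if no step changes a slack by more than the fraction $\sin\theta$.

**Key words.** Linear programming, interior point algorithm, affine scaling, self-concordant barrier.

## 1 Introduction

Dikin's affine-scaling algorithm [4] moves along the direction of steepest descent in the metric of the logarithmic barrier. Megiddo and Shub [6] showed that its continuous trajectories can pass near every vertex of a Klee–Minty cube, and the method has been modified in several ways to obtain polynomial bounds. Barnes, Chopra and Jensen [1] insert centering steps. Monteiro, Adler and Resende [9] use a primal-dual direction and start near the central path. Renegar and Sondjaja [13] replace Dikin's ellipsoid by a cone and start in a region around that path.

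From an arbitrary interior point, the two-phase method of Nesterov and Nemirovskii [11] has an iteration bound proportional to $\sqrt n$, but its first phase ignores the objective. The single-phase method of Tran-Dinh, Kyrillidis and Cevher [15] needs a well-chosen starting point.

Todd [14] obtained $O(\sqrt n\,t)$ iterations by switching between an affine-scaling step and a centering step. His analysis uses a primal-only potential function $\psi$, whose initial value must be $O(\sqrt n\,t)$. Mizuno and Nagasawa [8] made the method strictly monotone. Liao [5] then introduced the $c$-model, which minimizes the angle to the affine-scaling direction subject to guaranteed descent of $\psi$. As we shall see, the resulting angle can be nearly a right angle. We know of no earlier polynomial bound, valid from every interior point, for a method whose steps all stay within a prescribed small angle.

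Here we fix the angle and determine its cost. In Section 2 we define this *$\theta$-model* and give two algorithms for it. One of them takes $O(\sqrt nL)$ iterations for every fixed angle, from any starting point of size $L$. In Section 3 we prove lower bounds for methods that, like those of [5], combine only the affine-scaling and centering directions. In Section 4 we prove lower bounds for arbitrary directions within the angle.

Several earlier ideas are used. Bayer and Lagarias [2] showed that affine-scaling trajectories become straight when the barrier gradient is taken as the coordinate, and our upper bound is a mirror-descent type of calculation in that coordinate. The correction in our second algorithm is related to Mehrotra's second-order term [7]. Our examples draw on Powell's many-sided polygons [12], on the cubes of [6], and on the use of repeated constraints as in Deza, Nematollahi and Terlaky [3].

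## 2 The $\theta$-model

Our main case is the linear program $\min\{c^Tx: Ax=b,\ x\ge0\}$ in $n$ variables, with barrier $B(x)=-\sum_j\ln x_j$. It costs nothing to treat the more general problem

$$\min\{c^Tx: x\in\mathcal F\},\tag{P}$$

where $\mathcal F$ is a closed convex set containing no line, and $B$ is a self-concordant barrier with parameter $n\ge1$ on its relative interior $\mathcal F_+$. We assume that $c^Tx$ is not constant on $\mathcal F$ and that an optimal solution $x^*$ exists. The *gap* of $x$ is $g(x):=c^T(x-x^*)$.

Directions are taken in the linear space parallel to $\mathcal F$. At $x\in\mathcal F_+$ we use the inner product $\langle v,v'\rangle_x:=v^T\nabla^2B(x)v'$ and its norm, dropping the subscript at the current point. Define the directions $c_p$ and $e_p$ by

$$\langle c_p,v\rangle=c^Tv,\qquad \langle e_p,v\rangle=-\nabla B(x)^Tv\qquad\text{for all }v.$$

Then $-c_p$ is the affine-scaling direction and $e_p$ is the centering direction. For a linear program scaled so that $x$ is the all-ones vector $e$, the norm is Euclidean, and $c_p$, $e_p$ are the projections of $c$, $e$ onto the null space of $A$, as in [5]. A linear program in inequality form is covered by taking its slacks as the variables.

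We call $d$ a **$\theta$-step** at $x$ if $x+d\in\mathcal F_+$ and

$$-c^Td\ \ge\ \cos\theta\,\|c_p\|\,\|d\|.$$

The step is **planar** if $d=he_p-\gamma c_p$ for some real $h,\gamma$. The **length** of a sequence of steps is $\sum_k\|d^k\|_{x^k}$. Throughout,

$$0<\theta\le\pi/6,\qquad \sigma:=\sin\theta,\qquad \rho:=\ln(2+\|x^*-x^0\|_{x^0}),$$

and all constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

We first explain why $\psi$ is of no help. Recall that $\psi(x)$ is the minimum, over dual feasible $s$, of $q\ln(x^Ts)-\sum_j\ln(x_js_j)$, up to a constant. Minimize $w-u$ subject to $0\le u\le1$ and $m$ copies of $w\ge0$, and consider the point $u=\eta^2$, $w=\eta$ as $\eta\to0$. In orthonormal coordinates,

$$c_p\to0,\qquad c_p/\|c_p\|\to(0,1),\qquad e_p\to(1,\sqrt m).$$

Since $x^Ts\ge g(x)\ge1$, the negative gradient $e_p-(q/x^Ts)c_p$ of $\psi$ tends to $(1,\sqrt m)$ for every fixed $q$. So the angle between $-c_p$ and any descent direction of $\psi$ has cosine at most $1/\sqrt{m+1}+o(1)$. This applies in particular to the solution of the $c$-model.

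We therefore use a different measure of progress. We need the following standard facts; see Nesterov [10, Sections 4.1 and 4.2].

**Proposition 2.1** *Let $x\in\mathcal F_+$.*

*(a) $\|e_p\|\le\sqrt n$, and $\nabla B(x)^T(y-x)\le n$ for all $y\in\mathcal F$.*

*(b) If $\|d\|<1$, then $x+d\in\mathcal F_+$ and*
$$(1-\|d\|)^2\nabla^2B(x)\preceq\nabla^2B(x+d)\preceq(1-\|d\|)^{-2}\nabla^2B(x).$$

*(c) $(\nabla B(y)-\nabla B(x))^T(y-x)\ge\|y-x\|^2/(1+\|y-x\|)$ for all $y\in\mathcal F_+$.*

Our measure is

$$M(x):=-\nabla B(x)^T(x^*-x)+2n+2.$$

For a linear program it equals $\sum_jx_j^*/x_j+n+2$.

**Lemma 2.2** *For every $x\in\mathcal F_+$, $\|x^*-x\|_x\le M(x)$.*

**Proof.** Let $z=x^*-x$ and $y=x+z/2$. By (c),

$$(\nabla B(y)-\nabla B(x))^Tz\ \ge\ \frac{\|z\|^2}{2+\|z\|}\ \ge\ \|z\|-2.$$

By (a) at the point $y$, $\nabla B(y)^Tz\le2n$. The two inequalities give the claim. $\square$

For iterates $x^{k+1}=x^k+d^k$, put $r^0=0$ and define the linearization error $r^{k+1}$ by

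$$\langle r^{k+1},v\rangle_{x^{k+1}}=\big(\nabla B(x^k)+\nabla^2B(x^k)d^k-\nabla B(x^{k+1})\big)^Tv\quad\text{for all }v.\tag{1}$$

For a linear program in the scaled space, $r^{k+1}$ is the componentwise square of the previous scaled step, projected onto the current null space.

Suppose $\ell=\|d^k\|<1$. Integrating (b) along the step bounds the right side of (1) by $\ell^2(1-\ell)^{-1}\|v\|_{x^k}$. A second use of (b) gives

$$\|r^{k+1}\|_{x^{k+1}}\le\ell^2/(1-\ell)^2.\tag{2}$$

We can now state the algorithms.

**Algorithm 1:** Take $\lambda=\sigma/(24\sqrt n)$. Set $x^{k+1}=x^k+d^k$, where

$$d^k=\lambda\Big(-\frac{c_p}{\|c_p\|}+\frac{\sigma}{2\sqrt n}\,e_p\Big).$$

**Algorithm 2:** Take $\lambda=\sigma/12$. Set $x^{k+1}=x^k+d^k$, where

$$d^k=\lambda\Big(-\frac{c_p}{\|c_p\|}+\frac{\sigma}{2\sqrt n}\,e_p\Big)+r^k.$$

Each iteration needs one matrix factorization. Neither algorithm uses a centrality test, a lower bound or a line search. To treat them together we write

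$$d^k=-\lambda\frac{c_p}{\|c_p\|}+he_p+\chi r^k,\qquad h:=\frac{\lambda\sigma}{2\sqrt n},$$

with $\chi=0$ for Algorithm 1 and $\chi=1$ for Algorithm 2. Let $\omega_k:=g(x^k)/\|c_p\|$, evaluated at $x^k$.

**Lemma 2.3** *In both algorithms every $d^k$ is a $\theta$-step, and*

$$\|d^k\|\le2\lambda,\qquad\|r^k\|\le6\lambda^2,\qquad g(x^{k+1})\le\Big(1-\frac{\lambda}{2\omega_k}\Big)g(x^k).$$

**Proof.** Suppose $\|r^k\|\le6\lambda^2$, which is true for $k=0$. Since $\lambda\le\sigma/12$, both $he_p$ and $r^k$ have norm at most $\lambda\sigma/2$. Thus $d^k$ is within distance $\lambda\sin\theta$ of the vector $-\lambda c_p/\|c_p\|$, which has length $\lambda$.

It follows that the angle between them is at most $\theta$, that $\|d^k\|\le2\lambda\le1/6$, and that $-c^Td^k\ge\lambda\|c_p\|/2$. By (b), $x^{k+1}\in\mathcal F_+$. By (2), $\|r^{k+1}\|\le(2.4\lambda)^2\le6\lambda^2$. $\square$

**Lemma 2.4** *Let $V_k:=M(x^k)-\langle r^k,x^*-x^k\rangle_{x^k}$. Then $V_k\ge0$ and*

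$$V_{k+1}\le(1-h/4)V_k+4\lambda\sqrt n-\lambda\omega_k.\tag{3}$$

**Proof.** Write $z=x^*-x^k$, $M=M(x^k)$, $d=d^k$ and $r=r^k$. Lemmas 2.2 and 2.3 give $|\langle r,z\rangle|\le6\lambda^2M$, so $0\le V_k\le2M$. By (1), with inner products at $x^k$,

$$V_{k+1}=\langle e_p-d,\ z-d\rangle+2n+2=M-\langle d,z\rangle-\langle e_p,d\rangle+\|d\|^2.$$

The definition of $d$ gives

$$\langle d,z\rangle=\lambda\omega_k+h(M-2n-2)+\chi\langle r,z\rangle.$$

Therefore

$$V_{k+1}=V_k-hM+(1-\chi)\langle r,z\rangle-\lambda\omega_k+\big[h(2n+2)-\langle e_p,d\rangle+\|d\|^2\big].$$

The bracket is at most $\lambda\sqrt n+2\lambda\sqrt n+4\lambda^2\le4\lambda\sqrt n$. The term $(1-\chi)\langle r,z\rangle$ is zero in Algorithm 2. In Algorithm 1 it is at most $hM/2$, because there $6\lambda^2=h/2$. Finally, $hM/2\ge hV_k/4$. $\square$

**Theorem 2.5** *Let $x^0\in\mathcal F_+$ and $t>0$. Using only $\theta$-steps, the algorithms reach $g(x^k)\le2^{-t}g(x^0)$ within*

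$$O\Big(n\Big(\frac{\rho}{\theta^2}+\frac t\theta\Big)\Big)\ \text{ iterations for Algorithm 1},$$

$$O\Big(\sqrt n\Big(\frac{\rho}{\theta^2}+\frac t\theta\Big)\Big)\ \text{ iterations for Algorithm 2}.$$

*In both cases the length of the sequence is $O(\sqrt n(\rho/\theta+t))$.*

**Proof.** By (a), $V_0=M(x^0)\le4ne^\rho$. Dropping the last term of (3) and iterating gives

$$V_k\le e^{-hk/4}V_0+32n/\sigma.$$

Hence $V_{k_0}\le36n/\sigma$ for $k_0=\lceil4\rho/h\rceil$.

Now sum (3) over the next $N$ iterations, where $N\ge36\sqrt n/(\lambda\sigma)$. Since $V_k\ge0$,

$$\lambda\sum\omega_k\le36n/\sigma+4\lambda\sqrt nN\le5\lambda\sqrt nN.$$

The Cauchy–Schwarz inequality gives $\sum1/\omega_k\ge N/(5\sqrt n)$. By Lemma 2.3,

$$g(x^{k_0+N})\le g(x^0)\exp\Big(-\frac{\lambda N}{10\sqrt n}\Big).$$

As $\rho\ge\ln2$, a total of $O(\lambda^{-1}\sqrt n(\rho/\sigma+t))$ iterations suffices. Each has length at most $2\lambda$. $\square$

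For a linear program of size $L$, we may take $x^*$ to be a vertex. If the components of $x^0$ lie between $2^{-O(L)}$ and $2^{O(L)}$, then $\rho=O(L)$. Thus for every fixed angle, Algorithm 2 reaches gap $2^{-O(L)}$ in $O(\sqrt nL)$ iterations. Both algorithms remain polynomial when $1/\theta$ is polynomial in $L$.

## 3 Lower bounds for the planar model

Algorithm 1 takes very short steps, and one might hope to improve it by a line search. We show that in the worst case no choice of planar $\theta$-steps does better.

For a $\theta$-step $d$, put $\delta:=-c^Td\ge0$ and write

$$d=-\frac{\delta}{\|c_p\|^2}c_p+d^\perp,\qquad\langle d^\perp,c_p\rangle=0,\qquad\|d^\perp\|\le\min\Big\{\frac{\delta\tan\theta}{\|c_p\|},\ \sigma\|d\|\Big\}.\tag{4}$$

A subscript or superscript $+$ denotes a value after the step.

**Lemma 3.1** *For a $\theta$-step $d$ and any directions $v,v'$,*

$$|\langle d,v\rangle\,c^Tv'-\langle d,v'\rangle\,c^Tv|\le\delta\tan\theta\,\|v\|\,\|v'\|.$$

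*If $d=he_p-\gamma c_p$, the left side equals $|h|\,|\langle e_p,v\rangle c^Tv'-\langle e_p,v'\rangle c^Tv|$.*

**Proof.** Adding a multiple of $c_p$ to $d$ does not change the left side. This proves the last sentence, and lets us replace $d$ by $d^\perp$, which we may assume is nonzero. The left side is then $\|d^\perp\|\|c_p\|$ times the absolute value of a $2\times2$ determinant. Its columns are the components of $v$ and $v'$ along two orthonormal vectors, so it is at most $\|v\|\|v'\|$. Now use (4). $\square$

Our first example has three variables and one convex quadratic constraint. For $m\ge2$, consider

$$\min\{w-u:\ s:=y-u^2\ge0,\ \ y\le1,\ \ w\ge0\}\tag{5}$$

with $B=-\ln s-\ln(1-y)-m\ln w$. Here $n=m+2$, the optimal solution is $(u,y,w)=(1,1,0)$, and

$$\|d\|^2=\frac{(d_y-2ud_u)^2}{s^2}+\frac{2d_u^2}{s}+\frac{d_y^2}{(1-y)^2}+\frac{m\,d_w^2}{w^2}.\tag{6}$$

Most of $e_p$ is spent on $w$. What remains can compensate for the curvature of the parabola only if the step is very short.

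**Theorem 3.2** *Let $K=2\tan\theta/\sqrt m$ and $0<\eta\le(K/6)^2$. Start (5) at $(\eta,2\eta^2,\eta)$. Then $\rho=\Theta(\ln(1/\eta))$, and every sequence of planar $\theta$-steps that halves the gap has at least*

$$\frac{m\ln(1/\eta)}{24\tan^2\theta}=\Omega\Big(\frac{n\rho}{\theta^2}\Big)$$

*steps.*

**Proof.** We have $K<1$ and $\eta\le1/(27m)$. So (6) gives $\|x^*-x^0\|_{x^0}=\Theta(\eta^{-2})$, which proves the claim about $\rho$. The objective starts at zero and never increases, so $u\ge w>0$ at every iterate.

Put $W:=\sqrt s+K(u+w)$, and consider a step $d=he_p-\gamma c_p$ from a point with $W\le K/2$. At this point $u+w\le1/2$, $s\le K^2/4\le1/4$ and $0<y\le1/2$.

Apply Lemma 3.1 with $v=(0,0,w)$ and $v'=(1,2u,0)$. For these vectors,

$$\|v\|^2=m,\qquad\langle e_p,v\rangle=m,\qquad c^Tv=w,$$

$$\|v'\|^2\le2/s+4\le3/s,\qquad|\langle e_p,v'\rangle|\le2,\qquad c^Tv'=-1.$$

The lemma gives $|h|(m-1)\le\delta\tan\theta\sqrt{3m/s}$, and hence $|h|\sqrt s\le2K\delta$.

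Next take the inner product of $d=he_p-\gamma c_p$ with $(0,1,0)$:

$$\frac{d_y-2ud_u}{s^2}+\frac{d_y}{(1-y)^2}=h\Big(\frac1s-\frac1{1-y}\Big)\le\frac{|h|}s.$$

Since $-d_y<y\le1/2$, it follows that

$$s_+=s+(d_y-2ud_u)-d_u^2\le s+2K\delta\sqrt s+2s^2-d_u^2.$$

Use $\sqrt{s_+}\le\sqrt s+(s_+-s)/(2\sqrt s)$ and $\delta=d_u-d_w$. The terms in $d_w$ cancel, and

$$W_+\le W+2Kd_u-\frac{d_u^2}{2\sqrt s}+s^{3/2}\le W+2K^2\sqrt s+s^{3/2}\le(1+3K^2)W.\tag{7}$$

Initially $W\le3\eta$. Halving the gap requires $u>1/2$, and so $W>K/2$. The number of steps is therefore at least $\ln(K/(6\eta))/(3K^2)$. Since $K/(6\eta)\ge\eta^{-1/2}$, the theorem follows. $\square$

Theorems 2.5 and 3.2 settle the planar model over all self-concordant barriers. When $n\ge4$ and $\rho$ is at least a suitable constant times $\ln(n/\theta)$, the worst-case number of steps needed to halve the gap is $\Theta(n\rho/\theta^2)$.

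The factor $n$ is also necessary for linear programs. Replace the parabola by some of its tangents:

$$\begin{array}{ll}\min\ w-u\\ s_j:=y-2ju+j^2\ge0,&j=-m,\dots,m,\\ y\le m^2,\\ w\ge0&(m\text{ copies}).\end{array}\tag{8}$$

There are $n=3m+2$ inequalities, and the unique optimal solution is $(m,m^2,0)$.

**Theorem 3.3** *There are absolute constants $\theta_0,c_0,m_0>0$ with the following property. Let $\theta\le\theta_0$ and $m\ge m_0$, and start (8) at $(1,2,1)$. Then $\rho=O(\ln n)$, and every sequence of planar $\theta$-steps that halves the gap has at least $c_0n$ steps.*

**Proof.** All initial slacks are at least 1 and all optimal slacks are at most $4m^2$, so $\rho=O(\ln n)$. Every iterate has $0<w\le u<m$ and $y>0$. Since

$$s_j=(u-j)^2+y-u^2,$$

every iterate also has $y-u^2>-1/4$.

Put $H:=(\sum_j1/s_j)^{-1}$, and call an iterate *low* if $u\le m/2$ and $H\le3$. The starting point is low, with $H<1$ and gap $m$. Every low iterate has gap greater than $m/2$. We study a step $d=he_p-\gamma c_p$ from a low iterate whose predecessors are all low, taking $m$ large throughout.

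*(i) The slacks.* Let $i$ be an integer nearest to $u$. If $|j-i|=l$, then

$$s_i+l(l-1)\le s_j\le s_i+l(l+1).\tag{9}$$

Hence

$$\frac13\le\frac1H\le\frac3{s_i}+2\sum_{l\ge2}\frac1{s_i+l(l-1)}.$$

The right side tends to zero as $s_i\to\infty$, so $s_i=O(1)$. It is also at most $3/s_i+2$, so $1\le s_i/H=O(1)$. Moreover, $y\le u^2+s_i\le m^2/2$.

*(ii) The centering coefficient.* Let $J=\lceil u\rceil$, $v=(0,0,w)$ and $v'=(1,2J,0)$. Then

$$\langle e_p,v'\rangle=\sum_j\frac{2(J-j)}{s_j}-\frac{2J}{m^2-y}\ge-\frac4m.$$

Indeed, the sum is nonnegative, because each term with $j=J+l$ can be paired with the term $j=J-l$, and $s_{J-l}\le s_{J+l}$. Thus $m+w\langle e_p,v'\rangle\ge m/2$.

By (9), $\|v'\|^2=O(1+s_i^{-2})$, so $H\|v'\|=O(1)$. Lemma 3.1 now gives

$$|h|H\le K(d_u-d_w),\qquad K:=\frac{C_1\tan\theta}{\sqrt m}\le1,$$

for an absolute constant $C_1$.

*(iii) The change in $H$.* The inner product of $d$ with $(0,1,0)$ gives

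$$\sum_j\frac{s_j^+-s_j}{s_j^2}+\frac{d_y}{(m^2-y)^2}=h\Big(\frac1H-\frac1{m^2-y}\Big)\le\frac{|h|}H.$$

Since $-d_y<y\le m^2/2$ and $H\le3$,

$$\tilde H:=\sum_j\Big(\frac H{s_j}\Big)^2s_j^+\le H+K(d_u-d_w)+\frac{18}{m^2}.\tag{10}$$

Expanding the squares verifies the identity

$$\tilde H-H_+=\sum_j\frac{(Hs_j^+-H_+s_j)^2}{s_j^2\,s_j^+}\ge0.\tag{11}$$

*(iv) Bounds on $w$ and $d_u$.* We have $(u_+-i)^2\le s_i^++1/4$ and $s_i^+\le(s_i/H)^2\tilde H$. Therefore

$$d_u^2=O\big(1+K(d_u-d_w)\big).\tag{12}$$

Suppose $d_w>0$. Then $\delta\ge0$ and (12) give $d_w\le d_u=O(1)$. Also $\langle d,v\rangle>0$, so (4) gives

$$w^2/m\le\tan^2\theta\,\|c_p\|^2\le\|c_p\|^2/3.$$

Now $\|c_p\|^2=w^2/m+\alpha^2$, where $\alpha$ is the largest $u$-component of a unit vector. A unit vector changes $s_i$ and $s_{i+1}$ by at most their own values, and the two changes differ by twice its $u$-component. Hence $\alpha=O(1)$, and so $w$ and $w_+$ are $O(\sqrt m)$.

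Thus every step that increases $w$ ends with $w\le C_2\sqrt m$, for an absolute constant $C_2\ge1$. This bound consequently holds at all the iterates under consideration. Choose $\theta_0\le\pi/6$ with $C_1C_2\tan\theta_0\le1/4$. Then $-Kd_w\le Kw\le1/4$. By (12) and (10), $|d_u|=O(1)$ and $\tilde H=O(1)$, whatever the sign of $d_w$.

*(v) The number of steps.* If $H\le1$, then (10), (11) and (iv) give $H_++Kw_+\le2$.

If $H\ge1$, consider $j=i-1,i,i+1$. For these indices $s_j=O(1)$ and $s_j^+\le(s_j/H)^2\tilde H=O(1)$. The function $f(j):=Hs_j^+-H_+s_j$ is a polynomial of degree at most two in $j$, with $f'(u)=-2Hd_u$. Since $|u-i|\le1/2$, interpolation at these three indices gives $|f'(u)|\le3\max_{|j-i|\le1}|f(j)|$. So (11) yields $\tilde H-H_+\ge c_3d_u^2$ for an absolute constant $c_3>0$. By (10),

$$H_++Kw_+\le H+Kw+Kd_u-c_3d_u^2+\frac{18}{m^2}\le H+Kw+O(1/m).$$

It follows that if all iterates before the $k$th are low, the $k$th satisfies $H\le2+O(k/m)$ and $u\le1+O(k)$. By induction, the first $\Omega(m)$ iterates are low. $\square$

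For fixed $\theta$, Algorithm 2 halves the gap of the same problem in $O(\sqrt n\ln n)$ iterations. Its third direction therefore gives a gain that no search in the plane of $c_p$ and $e_p$ can reproduce within the angle.

## 4 Lower bounds for the full model

We now allow all $\theta$-steps. For $m\ge1$, consider

$$\min\{-u:\ s:=y-u^2\ge0,\ \ y\le1\}\tag{13}$$

with $B=-m\ln s-\ln(1-y)$, so that $n=m+1$.

**Theorem 4.1** *Let $K=\tan\theta$ and $0<\eta\le\min\{(K/6)^2,1/m\}$. Start (13) at $(\eta,2\eta^2)$. Then $\rho=\Theta(\ln(1/\eta))$. Every sequence of $\theta$-steps that halves the gap has $\Omega(\rho/\theta^2)$ steps and length $\Omega(\sqrt n\rho/\theta)$.*

**Proof.** Here $\|x^*-x^0\|_{x^0}=\Theta(\sqrt m\,\eta^{-2})$, which gives the claim about $\rho$. All iterates have $u\ge\eta$.

Put $W:=\sqrt s+Ku$ and suppose $W\le K/2$. As before, $s\le K^2/4\le1/4$ and $0<y\le1/2$. The vectors $v=(0,1)$ and $v'=(1,2u)$ satisfy $\|v\|^2\le5m/(4s^2)$ and $\|v'\|^2\le3m/s$. Since $c^Tv=0$ and $\delta=d_u$, Lemma 3.1 gives

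$$\frac{m(d_y-2ud_u)}{s^2}+\frac{d_y}{(1-y)^2}\le\frac{2Km\,d_u}{s^{3/2}}.$$

Using $s_+=s+(d_y-2ud_u)-d_u^2$ and the concavity of the square root, we get

$$W_+\le W+2Kd_u-\frac{d_u^2}{2\sqrt s}+\frac{2s^{3/2}}m\max\{-d_y,0\}.$$

Since $-d_y\le1/2$, this gives $W_+\le(1+3K^2)W$, as in (7). Since $d_u\le\|d\|\sqrt{s/m}$, $|d_y|\le\|d\|$ and $2s\le K$, it also gives

$$W_+\le\big(1+3K\|d\|/\sqrt m\big)W.$$

To halve the gap, $W$ must grow from at most $2\eta$ to more than $K/2$, a factor of at least $\eta^{-1/2}$. Both bounds follow. $\square$

Thus, over all self-concordant barriers, the term $\sqrt n\rho/\theta$ in the length bound of Theorem 2.5 is sharp. The factor $\rho/\theta^2$ in its iteration bounds is also necessary.

It remains to see whether a small angle forces a long path in a linear program. Let

$$D:=1+\lceil\log_{3/2}(1/\sigma)\rceil,\qquad S_i:=6^{i-1}\lceil100/\sigma\rceil.$$

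With $y_0:=0$, consider the Klee–Minty problem

$$\begin{array}{l}\min\ -y_D\\ a_i:=1+y_{i-1}/4-y_i\ge0,\\ b_i:=1+y_{i-1}/4+y_i\ge0,\qquad i=1,\dots,D.\end{array}\tag{14}$$

Repeat each inequality $m\ge1$ times, so that $n=2Dm$. Start at the point where $b_i=1/S_i$ for all $i$.

**Theorem 4.2** *For this problem $\rho=O(\ln(n/\theta))$. Suppose a sequence of $\theta$-steps divides the gap by 4, and no step changes a slack by more than $\sigma$ times its current value. Then its length is at least*

$$\frac{\sqrt m}{200\sigma}=\Omega\Big(\frac1\theta\sqrt{\frac n{\ln(1/\theta)}}\Big).$$

**Proof.** Feasible points have $|y_i|\le4/3$ and $4/3\le a_i+b_i\le8/3$. All initial slacks are at least $1/S_D$, which gives the bound on $\rho$.

The initial gap is at most $8/3$, and the gap exceeds 1 while $y_D<0$. So the sequence reaches $y_D\ge0$, and we stop it at the first such iterate. For each step put $\varepsilon:=\|d\|/\sqrt m$. Suppose, for a contradiction, that $\sum\varepsilon\le1/(200\sigma)$.

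Each slack occurs $m$ times in the norm, so its relative change $\beta$ in a step satisfies $|\beta|\le\min\{\varepsilon,\sigma\}\le1/2$. The relative change of its reciprocal is $-\beta/(1+\beta)$. This is at most $2\varepsilon$ in absolute value, and differs from the linear term $-\beta$ by at most $2\sigma\varepsilon$.

Define

$$P_i:=\frac1{S_i}\Big(\frac1{a_i}-\frac1{b_i}\Big),\qquad Q_i:=\frac1{S_i}\Big(\frac1{a_i}+\frac1{b_i}\Big),\qquad G_i:=\tfrac32Q_{i+1}-P_i\quad(i<D).$$

Since $\max\{a_i,b_i\}\ge2/3$ and $S_i\ge200$, we have $|P_i|\le Q_i\le|P_i|+0.015$. Initially $-1\le P_i\le-0.99$ and $2.49\le G_i\le2.52$. Differentiating the barrier gives

$$\frac{\partial B}{\partial y_i}=-mS_iG_i\quad(i<D),\qquad\frac{\partial B}{\partial y_D}=mS_DP_D.\tag{15}$$

We claim that $Q_i\le3$ for all $i$ at every iterate before the last. Consider a step from a point where this holds, and let $v_i$ be the $i$th coordinate vector. For $i<D$ we have $c^Tv_i=0$ and

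$$\|v_i\|\le\sqrt m\,S_i\big(Q_i+\tfrac32Q_{i+1}\big)\le7.5\sqrt m\,S_i.$$

By (15) and (4), the linear part of the change in $G_i$ has absolute value

$$|\langle d^\perp,v_i\rangle|/(mS_i)\le7.5\sigma\varepsilon.$$

The remainder is at most $15\sigma\varepsilon$. So the total variation of $G_i$ over all such steps is at most $22.5/200=0.1125$.

The same calculation applies to $P_D$, except that the component of $d$ along $-c_p$ makes a nonnegative contribution. Thus $P_D$ decreases by at most $9\sigma\varepsilon$ in a step.

Consequently, at the next iterate, unless it is the last, $-1.05\le P_D<0$ and $2.37\le G_i\le2.64$. In particular $Q_D\le3$. If $Q_{i+1}\le3$, then $P_i=\frac32Q_{i+1}-G_i$ lies in $[-2.64,2.13]$, so $Q_i\le3$. The claim follows by induction.

Write $\operatorname{Var}$ for total variation along the stopped sequence. In one step, the absolute changes in $P_i$ and $Q_i$ differ by at most $2/S_i$ times the absolute change in the reciprocal of the larger of $a_i,b_i$. This is at most $6\varepsilon/S_i$. Hence $\operatorname{Var}Q_i\ge\operatorname{Var}P_i-0.001$, and

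$$\operatorname{Var}P_i\ \ge\ \tfrac32\operatorname{Var}Q_{i+1}-\operatorname{Var}G_i\ \ge\ \tfrac32\operatorname{Var}P_{i+1}-\tfrac18.$$

Equivalently, $\operatorname{Var}P_i-\frac14\ge\frac32(\operatorname{Var}P_{i+1}-\frac14)$. At the last iterate $P_D\ge0$, so $\operatorname{Var}P_D\ge0.99$. Therefore

$$\operatorname{Var}P_1\ge0.74\,(3/2)^{D-1}\ge0.74/\sigma.$$

But each step changes $P_1$ by at most $2\varepsilon Q_1\le6\varepsilon$, so $\operatorname{Var}P_1\le0.03/\sigma$. This is the required contradiction. $\square$

Algorithms 1 and 2 satisfy the restriction on the slacks. Their length on (14) is $O(\sqrt n\ln(n/\theta)/\theta)$, so the bound is attained up to logarithmic factors. When $m\ge\sigma^{-2}$, every step inside the Dikin ellipsoid satisfies the restriction.

## 5 Conclusion

The nearly right angles that the $c$-model sometimes requires come from its potential function. Polynomiality can be kept at any inverse-polynomial angle, and the $O(\sqrt nL)$ bound at any fixed angle. For general self-concordant barriers and $\rho$ at least a constant times $\ln(n/\theta)$, halving the gap takes $\Theta(n\rho/\theta^2)$ planar steps in the worst case. With arbitrary $\theta$-steps it takes length $\Theta(\sqrt n\rho/\theta)$.

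Three matters are left open. For arbitrary $\theta$-steps, our upper and lower bounds on the number of iterations differ by a factor of $\sqrt n$. For linear programs with unrestricted step sizes, we have not determined the dependence on $\theta$. Finally, we measure the starting point by $\rho$, and we do not claim $O(\sqrt n\,t)$ iterations under the different hypothesis $\psi(x^0)=O(\sqrt n\,t)$ used in [5, 14].
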